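\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\circledast}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\nm}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Convolutional Phase Retrieval from a Linear Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
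A signal $x\in\C^n$ is observed through the magnitudes of its cyclic convolution with a complex Gaussian kernel of length $m$. Qu, Zhang, Eldar and Wright recovered a unit vector $x$ by gradient descent from order $\|C_x\|^2n\log^4n+n\log^{31}n$ samples, where $C_x$ is the circulant matrix of $x$. We show that $m\ge\max\{C_0n,\|C_x\|^2\log^6m\}$ suffices. Thus $O(n)$ samples, the optimal order, are enough for every signal with $\|C_x\|^2\le n/\log^6n$. This covers typical signals and comes within a logarithmic factor of the largest possible value $\|C_x\|^2=n$. The algorithm is preconditioned gradient descent from a spectral start, with an eigenvalue test that occasionally replaces a gradient step by a correction. It converges linearly and runs in nearly linear time. The main difficulty is that the sensing matrix is ill-conditioned at constant oversampling. We work with its range instead, using a paving theorem for random block-diagonal matrices and two decoupling arguments.
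\end{abstract}

\section{Introduction}

In \emph{convolutional phase retrieval} one is given a kernel $a\in\C^m$ and the magnitudes
\begin{equation}\label{eq:model}
y=|a\conv x|=|Ax|,\qquad (a\conv x)_k=\sum_{l=0}^{n-1}x_la_{k-l},\quad k\in\Z_m,
\end{equation}
and seeks $x\in\C^n$ up to a global phase. The model describes a receiver that records only the strength of a filtered signal. As in \cite{QZEW}, we take $a\sim\mathcal{CN}(0,I)$. The $m\times n$ matrix $A$ can be applied by the fast Fourier transform, but it contains only $m$ independent random variables.

Let $C_x$ be the $m\times m$ circulant matrix of the zero-padded signal. The ratio $\|C_x\|^2/\|x\|^2\in[1,n]$ measures the height of the largest peak in the spectrum of $x$. Qu, Zhang, Eldar and Wright \cite[Theorem 3.1]{QZEW} proved that spectral initialization followed by a weighted gradient descent converges linearly when
\begin{equation}\label{eq:old}
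m\ge C\max\Big\{n\log^{31}n,\ \frac{\|C_x\|^2}{\|x\|^2}\max\{\log^{17}n,\ n\log^4n\}\Big\}.
\end{equation}
Their experiments needed far fewer samples, and they suggested $n\log^6n$ as a target for future analysis. Since $2n-1$ real parameters must be determined, the best possible order is $n$. We attain it.

\begin{framed}
\centering
If $m\ge C_0n$ and $m\ge\frac{\|C_x\|^2}{\|x\|^2}\log^6m$, then a safeguarded gradient descent with spectral initialization converges linearly to $x$, up to a global phase.
\end{framed}

The height of the spectral peak no longer multiplies the dimension, and the dimension carries no logarithm. The peak matters only when $\|C_x\|^2/\|x\|^2$ lies between $n/\log^6n$ and $n$.

\subsection{Comparison with literature}

\paragraph{Prior work on phase retrieval.} For a matrix with independent Gaussian entries, $O(n)$ samples suffice for truncated gradient descent \cite{CC} and for the Gerchberg--Saxton iteration \cite{GS} with a spectral start \cite{Wal}. Our gradient step is that iteration. We linearize it as in \cite{Wal,QZEW}, and we bound the spectral weights as in \cite{CC}.

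\paragraph{Structured random measurements.} The closest work is \cite{QZEW}; we know of no published improvement of \eqref{eq:old}. For coded diffraction patterns, a different model with several masks, the sample size was reduced from $O(n\log^4n)$ \cite{CLS} to $O(n\log^2n)$ \cite{GKK} and recently to $O(n\log n)$ \cite{HL}. For one or two patterns, local convergence of alternating projections is proved in \cite{CFL}.

The analysis in \cite{QZEW} rests on $A^*A\approx mI$, obtained from the chaos bounds of \cite{KMR}. This cannot be expected when $m=O(n)$. For real Gaussian kernels, Onatski and Kargin \cite{OK} showed that the smallest eigenvalue of $A^*A/m$ tends to zero at every fixed ratio $m/n$. Our estimates are therefore relative to $\|Aw\|$ rather than $\|w\|$.

\paragraph{Borrowed ideas.} The polynomial extrapolation in Lemma~\ref{lem:paving} is due to Bourgain and Tzafriri \cite{BT}, and we follow Tropp's account \cite{Tr}. We reduce to it by replacing one random matrix at a time; see \cite{Tr2} for other comparison theorems of that kind. Decoupling by random subsets is classical \cite{dlPG}, and undoing a decoupling by a conditional expectation is central to \cite{QZEW}. Our eigenvalue test resembles filtering in robust statistics \cite{DKK}, the correction is a subgradient step in the manner of Polyak \cite{Pol}, and the use of two data windows is cross-fitting \cite{Cher}.

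\subsection{Notation and organization}

Products and scalar functions of vectors act entrywise, and a vector is identified with the operator of multiplication by it. Put $\ph(\zeta)=\zeta/|\zeta|$, with $\ph(0)=1$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. On the measurement space $\C^m$ we use
\[
\av(f)=\frac1m\sum_kf_k,\qquad \ip f{f'}=\av(\bar ff'),\qquad \nm f^2=\ip ff .
\]
The characters $\chi_j(k)=e^{2\pi\im jk/m}$ are orthonormal, and $\hat f_j=\ip{\chi_j}f$. The \emph{coefficients} $g_j=\sqrt m\,\hat a_j$ of the kernel are i.i.d.\ $\mathcal{CN}(0,1)$. For a filter $w$ supported on at most $m$ consecutive integers,
\begin{equation}\label{eq:fourier}
a\conv w=\sum_jg_j\xi_j(w)\chi_j,\qquad \xi_j(w)=m^{-1/2}\sum_lw_l\overline{\chi_j(l)} .
\end{equation}
Here $\|\xi(w)\|=\|w\|$ and $\|\xi(x)\|_\infty=\|C_x\|/\sqrt m$.

Write $u=Ax$, $V=\operatorname{range}(A)$, $A^\dagger=(A^*A)^{-1}A^*$ and $P=AA^\dagger$. For a vector $s\ge0$ let
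\[
\Gamma(s)=\max\{\av(s|h|^2):h\in V,\ \nm h=1\},
\]
the top eigenvalue of $PsP$. The function $\Gamma$ is monotone and sublinear, and $\Gamma(\one)=1$. An \emph{arc} is a set of consecutive elements of $\Z_m$. Finally, $\mathcal X=\{\gamma x:|\gamma|=1\}$ and $\Lambda=\log^{10}m$.

Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:main} the theorem and the three estimates behind it, and Section~\ref{sec:disc} some open problems. Section~\ref{sec:proofs} deduces the theorem from the estimates, which are proved in the appendices.

\section{Nonconvex Optimization via Safeguarded Gradient Descent}\label{sec:alg}

The algorithm has two small absolute constants as parameters, $\theta$ and $\eps$. The initialization returns a vector $\omega\in\C^m$ of estimated phases, which we call the \emph{anchor}. The descent starts from $z^{(0)}=A^\dagger(y\omega)$.

\subsection{Minimization of the amplitude loss}

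Gradient descent on $\nm{y-|Az|}^2$, preconditioned by $(A^*A)^{-1}$, takes the step
\begin{equation}\label{eq:grad}
z^+=z-A^\dagger\big(Az-y\ph(Az)\big).
\end{equation}
With $\lambda=\nm y$, we measure the disagreement between $v\in\C^m$ and the anchor by the vector
\[
d(v)=\frac{|v-y\omega|}{\lambda+y}.
\]

\begin{framed}
\noindent\textbf{Algorithm 1 (one iteration from $z$).}
\begin{enumerate}
\item Set $v=Az$ and $s=\min(1,d(v))$. Find any $f\in V$ with $\nm f=1$ and $\av(s|f|^2)\ge\Gamma(s)/2$.
\item If $\av(s|f|^2)\le\theta$, take the gradient step \eqref{eq:grad}.
\item Otherwise set $\mu=\min(|f|^2,\Lambda)$ and make the \emph{correction}
\[
z^+=z-\frac{\theta\lambda^2}{2\Lambda}\,A^\dagger\Big(\frac{\mu\,\ph(v-y\omega)}{\lambda+y}\Big).
\]
\end{enumerate}
\end{framed}

\subsection{Initialization via a spectral method}

Let $m'=\lfloor m/8\rfloor$. Choose arcs $S_1,S_2$ of length $m'$ and a partition of $\Z_m$ into arcs $J_1,J_2$ such that $J_i$ is at distance at least $m/6$ from $S_i$. For large $m$, antipodal $S_1,S_2$ and the half circles opposite to them will do. We estimate the phases on $J_i$ from the data on $S_i$.

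\begin{framed}
\noindent\textbf{Algorithm 2 (the anchor).} For $i=1,2$, regard $a'=a|_{S_i}$ as a kernel of period $m'$. Primes refer to this kernel, and averages in steps 1--3 are over $\Z_{m'}$.
\begin{enumerate}
\item Call all but the first $n-1$ indices of $S_i$ \emph{observed}; on them $y=|a'\conv x|$. Let $\lambda_i^2$ be the mean of $y_k^2$ over the observed indices. Set $T_k=1-\exp(-y_k^2/\lambda_i^2)$ there, and $T_k=0$ on the rest of $S_i$.
\item Using only $a'$, $T$ and possibly fresh randomness, find $v\in V'$ with $\nm v=1$ for which $\av(T|v|^2)$ is within $\eps^4$ of its maximum.
\item Set $\zeta_j=\lambda_i\hat v_j/g_j'$ if $|g_j'|\ge\eps$, and $\zeta_j=0$ otherwise. Clip each $\zeta_j$ to modulus at most $7\lambda_i\log^{-3}m$. Take the $m'$-periodic filter $w$ with $\xi'(w)=\zeta$ and multiply it by the trapezoid $\frac1n\one_{[0,n)}*\one_{(-n,n)}$. This gives a filter $z_i$ supported in $(-n,2n)$.
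\end{enumerate}
With $\gamma=\ph(z_1^*z_2)$, output $\omega=\ph(a\conv z_1)$ on $J_1$ and $\omega=\ph(\bar\gamma\,a\conv z_2)$ on $J_2$.
\end{framed}

\section{Main Result and Sketch of Analysis}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $\theta,\eps,C_0>0$ with the following property. Fix $x\in\C^n\setminus\{0\}$, and suppose that
\begin{equation}\label{eq:new}
m\ge\max\Big\{C_0n,\ \frac{\|C_x\|^2}{\|x\|^2}\log^6m\Big\}.
\end{equation}
Then, with probability at least $1-m^{-10}$, the iterates of Algorithm 1 started from $z^{(0)}$ satisfy
\[
\dist(z^{(r)},\mathcal X)\le0.8^{\,r-2\Lambda}\|x\|\qquad\text{for all }r\ge0 .
\]
At most $\Lambda=\log^{10}m$ iterations are corrections. Every other iteration multiplies $\dist(Az^{(r)},A\mathcal X)$ by at most $0.8$. The bound on $\dist(z^{(r)},\mathcal X)$ remains true if only \eqref{eq:grad} is used after the first $\lceil2\Lambda\rceil$ iterations.
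\end{theorem}

\paragraph{Remark.} Let $n\ge2$ and $\|x\|=1$. If $\|C_x\|^2\le n/\log^6n$, then \eqref{eq:new} holds for every $m\ge C_0n$, once $C_0$ is large. This includes all signals with at most $n/\log^6n$ nonzero entries, because $\|C_x\|\le\|x\|_1$. A uniformly random $x$ has $\|C_x\|^2=O(\log m)$ with probability $1-m^{-10}$, so it too needs only $C_0n$ samples. For an arbitrary signal, $O(n\log^6n)$ samples suffice. Up to constants, \eqref{eq:new} is weaker than \eqref{eq:old} for every $x$.

The matrix $A^*A$ is positive definite and Toeplitz, so $A^\dagger$ and $P$ can be applied in $O(m\log^2m)$ arithmetic operations \cite{AG}. The approximate eigenvectors are found with high probability by $O(\log m)$ power iterations from a random start \cite{KW}. Relative accuracy $\delta$ therefore costs $m\operatorname{polylog}(m)\log(2/\delta)$ operations in exact arithmetic.

\subsection{A Sketch of the Analysis}

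\paragraph{Conventions.} Both algorithms are homogeneous in $y$, so we assume $\|x\|=1$. We write $C$ for absolute constants and $K$ for constants that may depend on tolerances and test functions fixed in advance. Taking $C_0$ large makes $m$ large, and $o(1)$ refers to $m\to\infty$, uniformly in $n$ and $x$. Put
\[
q=\lceil\log m\,\log\log m\rceil .
\]
An event is \emph{very likely} if it fails with probability at most $m^Ke^{-q/K}$. An intersection of polynomially many such events is very likely, and has probability at least $1-m^{-10}$ for large $m$. For example, it is very likely that $e^{-q}\le|g_j|\le\sqrt q$ for all $j$, and then
\begin{equation}\label{eq:crude}
e^{-q}\|w\|\le\nm{Aw}\le\sqrt q\,\|w\|\qquad(w\in\C^n).
\end{equation}
A deterministic $\xi\in\C^m$ is \emph{spread} if $\|\xi\|\le K$ and $\|\xi\|_\infty\le K\log^{-3}m$. The second condition in \eqref{eq:new} is used only to make $\xi(x)$, and its analogue of period $m'$, spread.

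\subsubsection{Proof sketch of iterative contraction}

In terms of $v=Az=u+h$, the gradient step is $v\mapsto P(y\ph v)$. Its linear part is controlled by the following estimates, of which (a) serves the initialization.

\begin{proposition}\label{prop:linear}
For each $\eta\in(0,1)$ there are $\kappa\in(0,1)$ and $C_\eta$ such that the following is very likely when $m\ge C_\eta n$ and $\xi(x)$ is spread. For all $h\in V$ with $\nm h=1$:
\begin{enumerate}
\item[(a)] $\big|\av\big((1-e^{-|u|^2})|h|^2\big)-\frac12-\frac14|\ip uh|^2\big|\le\eta$;
\item[(b)] $\av(\one_{y<\kappa}|h|^2)\le\eta$;
\item[(c)] $|\av(\ph(\bar u)^2h^2)|\le\eta$ if $h\perp u$.
\end{enumerate}
\end{proposition}

The nonlinear part is small unless $h$ concentrates on the indices where it is comparable to $u$. We can exclude concentration on \emph{all} sets only when they are quite small.

\begin{proposition}\label{prop:small}
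For each $\eta>0$ there is $C_\eta$ such that, for $m\ge C_\eta n$, it is very likely that $\Gamma(\one_E)\le\eta$ for all $E\subset\Z_m$ with $|E|\le m/\Lambda$.
\end{proposition}

At constant oversampling the initial error is a constant, so this is not enough. The anchor bridges the gap. The indices where $v$ is far from $u$ are contained in two sets: those where the anchor is wrong, and those where $v$ disagrees with the anchor. The second set is known to the algorithm, which tests it. A failed test yields a convex function that separates $v$ from $u$, and hence a step towards $u$. The first set is one particular random set, and it is handled by the next estimate.

\begin{proposition}\label{prop:local}
Let $0<\eta\le1/32$, let $\xi$ be spread with $\|\xi\|^2\le\eta$, and put $G=\sum_jg_j\xi_j\chi_j$. Let $J$ be an arc and $J^+$ its $m/10$-neighborhood. If $m\ge C_\eta n$, it is very likely that
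\[
\av\big(\one_J\one_{|G|>1}|Aw|^2\big)\le C\eta\big(\nm{\one_{J^+}Aw}+e^{-q}\|w\|\big)^2\qquad\text{for all }w\in\C^n .
\]
\end{proposition}

Neither side involves entries of $a$ far from $J$, provided $G$ comes from a short filter. This lets us use a filter computed from those entries.

\subsubsection{Controlling multipliers on the range of $A$}

On an arc of $Kq$ frequencies, $\xi_j(w)$ is extremely close to a polynomial in $j$ of degree below $5q$. So $V$ lies almost inside a direct sum of independent subspaces, one for each arc, and each has small dimension relative to its arc. The approximation error is so small that the crude bound \eqref{eq:crude} absorbs it. We compare the projections onto these subspaces with Bernoulli selectors, and then apply random paving, which loses no logarithm. This controls multipliers that are independent of $V$. Our multipliers depend on $V$, and we remove the dependence by splitting the frequencies at random.

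\section{Discussion and Future Work}\label{sec:discuss}\label{sec:disc}

\paragraph{Removing the safeguard.} Theorem~\ref{thm:main} concerns a modification of the algorithm in \cite{QZEW}. We do not know whether the test is ever needed, or whether unpreconditioned descent from the usual spectral start succeeds with $O(n)$ samples.

\paragraph{Very peaked spectra.} For $n/\log^6n<\|C_x\|^2\le n$ our bound exceeds $O(n)$, and we do not claim that the exponent $6$ is sharp.

\paragraph{Uniformity and noise.} Like the theorem it improves, our result is for a fixed signal and exact data. We have not attempted to optimize the constants.

\section{Proofs of Technical Results}\label{sec:proofs}

Throughout this section \eqref{eq:new} holds. By Lemma~\ref{lem:conc}(b), very likely $\lambda=\nm u=1+o(1)$.

\subsection{Spectral Initialization}

\begin{proposition}\label{prop:init}
For each sufficiently small $\eps$, if $m\ge C_\eps n$, it is very likely that some $u_*\in A\mathcal X$ satisfies
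\[
\nm{y\omega-u_*}\le C\eps,\qquad \Gamma(d(u_*))\le C\sqrt\eps .
\]
\end{proposition}

\begin{proof}
We use the following consequence of Bernstein's derivative inequality. If $w$ is supported on at most $3n$ consecutive integers and $N\ge20n$, then
\begin{equation}\label{eq:grid}
\sup_{t\in\mathbb R}\Big|\sum_lw_le^{-\im lt}\Big|\le2\max_{t\in2\pi\Z/N}\Big|\sum_lw_le^{-\im lt}\Big| .
\end{equation}
As $m\le9m'$, it gives $\|\xi'(x)\|_\infty\le6\log^{-3}m$.

\emph{One window.} Fix $i$, work with period $m'$, and put $u'=a'\conv x$. By Lemma~\ref{lem:conc}(b), $\lambda_i$ and $\nm{u'}$ are $1+o(1)$, and the unobserved indices contribute at most $n/m'+o(1)\le\eps^4$ to $\nm{u'}^2$. Uniformly in the index, $T\le1-e^{-|u'|^2}+o(1)$, with equality up to $o(1)$ on the observed indices. Apply Proposition~\ref{prop:linear}(a) with $\eta=\eps^4$, first to $u'/\nm{u'}$ and then to $v$. We get
\[
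\tfrac34-C\eps^4\le\av(T|v|^2)\le\tfrac12+\tfrac14|\ip{u'}v|^2+C\eps^4 .
\]
Thus $\nm{\lambda_iv-\gamma_iu'}\le C\eps^2$, where $\gamma_i=\ph\ip{u'}v$. Since $\hat u'_j=g_j'\xi'_j(x)$, before clipping we have
\[
\|\zeta-\gamma_i\xi'(x)\|^2\le C\eps^2+\sum_j\one_{|g'_j|<\eps}|\xi'_j(x)|^2\le C\eps^2 .
\]
The last step is Hoeffding's inequality: the sum has mean at most $\eps^2$, and $\sum_j|\xi_j'(x)|^4\le36\log^{-6}m$.

Clipping projects onto a convex set containing $\gamma_i\xi'(x)$. The trapezoid takes values in $[0,1]$ and equals $1$ on $[0,n)$. Hence $w_i=\gamma_ix-z_i$ satisfies $\|w_i\|\le C\eps$. By Cauchy--Schwarz and Parseval, the Fourier coefficients of the trapezoid have $\ell_1$ norm at most $\sqrt2$. So $\|\xi'(z_i)\|_\infty\le C\log^{-3}m$, and \eqref{eq:grid} gives $\|\xi(w_i)\|_\infty\le C\log^{-3}m$ for period $m$.

\emph{Transfer to $J_i$.} The filter $w_i$ depends on $a$ only through $a|_{S_i}$. Replace these entries by independent copies. The new kernel $\tilde a$ is standard Gaussian and independent of $w_i$. Condition on $w_i$, and apply Lemma~\ref{lem:conc}(b) and Proposition~\ref{prop:local} to $\tilde a$, with $\xi=\xi(w_i)/\sqrt\eps$ and $\eta=C\eps$. The arc $J_i^+$ is at distance at least $m/15>2n$ from $S_i$. On it, therefore, $a\conv w=\tilde a\conv w$ for every filter supported in $(-n,2n)$, and the resulting inequalities hold for $a$ as well. With $G^i=a\conv w_i$ and \eqref{eq:crude}, they give
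\begin{equation}\label{eq:transfer}
\nm{\one_{J_i}G^i}\le C\eps,\qquad \Gamma\big(\one_{J_i}\one_{|G^i|>\sqrt\eps}\big)\le C\eps .
\end{equation}

\emph{Joining the windows.} Put $u_*=\gamma_1u$. Since $z_1^*z_2=\bar\gamma_1\gamma_2+O(\eps)$, we have $|\bar\gamma\gamma_2-\gamma_1|\le C\eps$. For any $\zeta\in\C$, the point $y_k\ph\zeta$ is a nearest point to $\zeta$ of modulus $y_k$. Thus $|y_k\ph\zeta-(u_*)_k|\le2|\zeta-(u_*)_k|$, and so
\[
|y\omega-u_*|\le C\eps y+2|G^i|\quad\text{on }J_i .
\]
Also $d(u_*)\le2$, so $d(u_*)\le C\sqrt\eps+2\cdot\one_{|G^i|>\sqrt\eps}$ on $J_i$. Both claims follow from \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Main Result}

Write $\Delta(v)=\min_{u'\in A\mathcal X}\nm{v-u'}$. Call $u'\in A\mathcal X$ \emph{admissible} if $\Gamma(d(u'))\le\theta/4$.

\begin{proposition}[One iteration]\label{prop:step}
There are absolute constants $\theta\in(0,1)$ and $C$ such that, for $m\ge Cn$, the following is very likely, simultaneously for all anchors and all $v=Az$. Let $u'$ be a nearest point of $A\mathcal X$ to $v$, and let $v^+=Az^+$.
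\begin{enumerate}
\item[(a)] A gradient step gives $\nm{v^+-u'}\le0.8\Delta(v)$ if $u'$ is admissible and the test in step 2 is passed. It also does so whenever $\Delta(v)\le\theta\Lambda^{-1/2}$.
\item[(b)] A correction gives $\nm{v^+-u''}^2\le\nm{v-u''}^2-\theta^2\lambda^2/(4\Lambda)$ for every admissible $u''$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta$ from Proposition~\ref{prop:step}, then $\eps$ small in terms of $\theta$, then $C_0$ large. Work on the events of \eqref{eq:crude} and of Propositions~\ref{prop:init} and~\ref{prop:step}. Put
\[
v_r=Az^{(r)},\qquad \Delta_r=\Delta(v_r),\qquad \Psi_r=\nm{v_r-u_*}+9\Delta_r .
\]
Since $v_0=P(y\omega)$, we have $\Psi_0\le C\eps$. For $u'\in A\mathcal X$ we have $d(u')\le d(u_*)+\nm{u'-u_*}/\lambda$. If $\eps$ is small, every $u'\in A\mathcal X$ within distance $\Psi_0$ of $u_*$ is therefore admissible.

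We show by induction that $\Psi_r$ does not increase. If $\Psi_r\le\Psi_0$, the nearest point to $v_r$ is within $\Psi_r$ of $u_*$, so it is admissible. A gradient step gives $\Delta_{r+1}\le0.8\Delta_r$ and $\nm{v_{r+1}-v_r}\le1.8\Delta_r$, whence $\Psi_{r+1}\le\Psi_r$. A correction lowers both terms of $\Psi_r$.

Each correction lowers $\Delta_r^2$ by at least $\theta^2\lambda^2/(4\Lambda)$, and $\Delta_0\le\theta\lambda/2$ for small $\eps$. So there are at most $\Lambda$ corrections, and $\Delta_r\le0.8^{r-\Lambda}$. By \eqref{eq:crude},
\[
\dist(z^{(r)},\mathcal X)\le e^q\Delta_r\le0.8^{r-2\Lambda}.
\]
For $r\ge2\Lambda$ we have $\Delta_r\le0.8^\Lambda\le\theta\Lambda^{-1/2}$. The second part of Proposition~\ref{prop:step}(a) then shows that the test may be dropped.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

Let $\eta$ be a small absolute constant, take $\kappa$ from Proposition~\ref{prop:linear}, and set $\theta=\eta\kappa$. Assume the conclusions of Proposition~\ref{prop:linear} with tolerance $\eta$ and of Proposition~\ref{prop:small} with tolerance $\theta/4$, and assume $\lambda\le2$. Almost surely $y>0$.

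\paragraph{The gradient step.} Put $h=v-u'$. Entrywise,
\[
\big|y\ph(u'+h)-u'-\im\ph(u')\,\Im\big(\ph(\bar u')h\big)\big|\le C|h|\min(1,|h|/y).
\]
This is Taylor's formula where $|h|\le y/2$. Elsewhere the left side is at most $2y+|h|\le5|h|$. Since $v^+=P(y\ph v)$ and $Pu'=u'$,
\[
\nm{v^+-u'}\le\nm{\Im(\ph(\bar u')h)}+C\,\Gamma\big(\min(1,|h|/y)\big)^{1/2}\nm h .
\]
Because $u'$ is a nearest point, $h=\alpha u'+h^\perp$ with $\alpha$ real and $h^\perp\perp u$. The first summand does not contribute to the imaginary part, so Proposition~\ref{prop:linear}(c) gives
\[
\nm{\Im(\ph(\bar u')h)}^2=\tfrac12\nm{h^\perp}^2-\tfrac12\Re\av\big(\ph(\bar u')^2(h^\perp)^2\big)\le\tfrac{1+\eta}2\nm h^2 .
\]
Next, $|h|/(\lambda+y)\le d(v)+d(u')$, and $(\lambda+y)/y\le3/\kappa$ where $y\ge\kappa$. Therefore
\[
\min(1,|h|/y)\le\one_{y<\kappa}+\tfrac3\kappa\big(s+d(u')\big).
\]
A passed test implies $\Gamma(s)\le2\theta$. If $u'$ is admissible, it follows that $\Gamma(\min(1,|h|/y))\le8\eta$.

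If instead $\nm h\le\theta\Lambda^{-1/2}$, the set $E=\{|h|>\theta\}$ has at most $m/\Lambda$ elements. The same bound then follows from $\min(1,|h|/y)\le\one_{y<\kappa}+\one_E+\theta/\kappa$. In both cases the contraction factor is at most $\sqrt{(1+\eta)/2}+C\sqrt{8\eta}$, which is below $0.8$ for small $\eta$.

\paragraph{The correction.} The function $\Phi(\cdot)=\av(\mu\,d(\cdot))$ is convex on $V$. A subgradient at $v$ is
\[
\nabla=P\Big(\frac{\mu\ph(v-y\omega)}{\lambda+y}\Big),\qquad \nm\nabla^2\le\frac{\av(\mu^2)}{\lambda^2}\le\frac\Lambda{\lambda^2}.
\]
The set $E=\{|f|^2>\Lambda\}$ has at most $m/\Lambda$ elements, so
\[
\Phi(v)\ge\av(s|f|^2)-\av(\one_E|f|^2)\ge3\theta/4 .
\]
For admissible $u''$ we have $\Phi(u'')\le\Gamma(d(u''))\le\theta/4$. Hence $\Re\ip\nabla{v-u''}\ge\theta/2$. Expanding the square of the norm of $v^+-u''=v-u''-\frac{\theta\lambda^2}{2\Lambda}\nabla$ proves (b). \qed

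\appendix

\section{Elementary Tools and Results}

We use two published matrix inequalities. The first is the matrix Rosenthal inequality \cite[Theorem A.1]{CGT}. If $Y_b\succeq0$ are independent $m\times m$ matrices with $\|Y_b\|\le L$, and $q\ge2\log m$, then
\begin{equation}\label{eq:ros}
\Big(\E\Big\|\sum_bY_b\Big\|^q\Big)^{1/q}\le C\Big(\Big\|\sum_b\E Y_b\Big\|+qL\Big).
\end{equation}
The second follows from \cite[Lemma 3.5]{RV} by scaling. For at most $m$ vectors $\phi_b\in\C^m$ with $\|\phi_b\|_\infty\le L$, independent random signs $\epsilon_b$, and $2\le r\le m$,
\begin{equation}\label{eq:rv}
\E\max_{|E|\le r}\Big\|\sum_b\epsilon_b\one_E\phi_b\phi_b^*\one_E\Big\|\le CL\sqrt r\,\log^2m\,\Big\|\sum_b\phi_b\phi_b^*\Big\|^{1/2}.
\end{equation}

We also use the following \emph{averaging principle}. Let $Y\in[0,K]$ be a function of $g$ and of independent auxiliary randomness. If $Y\le\eta$ is very likely, then so is $\E[Y\mid g]\le\eta+o(1)$. Indeed, by Markov's inequality it is very likely that $\mathbb P(Y>\eta\mid g)\le1/m$.

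Call $t\in\C^m$ \emph{flat} if $\|t\|_\infty\le2$ and $\max_j|\hat t_j|\le q^{-7/3}$.

\begin{lemma}\label{lem:conc}
Let $\xi$ be spread and $G=\sum_jg_j\xi_j\chi_j$. Each of the following is very likely.
\begin{enumerate}
\item[(a)] For a fixed $K$-Lipschitz $\varphi:\C\to\C$ with $|\varphi|\le1$, the vector $\varphi(G)-\E\varphi(G)$ is flat.
\item[(b)] For a fixed $E\subset\Z_m$, $\nm{\one_EG}^2=\|\xi\|^2|E|/m+o(1)$.
\item[(c)] Fix a partition of the frequencies into arcs of length at most $Kq$, and let $G_b$ be the part of $G$ with frequencies in arc $b$. Uniformly on $\Z_m$, $\sum_b|G_b|^2=\|\xi\|^2+o(1)$ and $\sum_j(g_j\xi_j\chi_j)^2=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $g\mapsto G$ is $\|\xi\|_\infty$-Lipschitz into $\nm\cdot$. By Gaussian concentration, each Fourier coefficient in (a) is very likely at most $K\sqrt q\log^{-3}m=o(q^{-7/3})$. The same argument applies to $\nm{\one_EG}$, whose variance is $o(1)$; this gives (b). At a fixed index, each sum in (c) has independent subexponential terms. Their subexponential norms have sum at most $K$ and maximum at most $Kq\log^{-6}m=o(1/q)$. Bernstein's inequality and a union bound finish the proof.
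\end{proof}

Note that $\E\varphi(G)$ is a constant vector, since every entry of $G$ has law $\mathcal{CN}(0,\|\xi\|^2)$.

\section{Moments and Spectral Norms of Random Block Compressions}

In this appendix $p\in(0,1/16]$ is a constant.

\subsection{Comparison with Bernoulli Selectors}

\begin{lemma}\label{lem:compare}
Let $X$ be a random matrix with $0\preceq X\preceq I$ and $\E X\preceq pI$. Let $\rho=2\sqrt p$ and $\delta\sim\operatorname{Bernoulli}(\rho)$. For all deterministic $H\succeq0$ and $L$,
\[
\E\tr(H+LXL^*)^q\le\E\tr\big(H+(\rho+4\delta)LL^*\big)^q .
\]
\end{lemma}

\begin{proof}
For $t\ge0$ we have $t^q=q(q-1)\int_0^\infty(t-z)_+z^{q-2}\,dz$. So it suffices to prove, for every Hermitian $H$, that
\begin{equation}\label{eq:plus}
\E\tr(H+LXL^*)_+\le\E\tr\big(H+(\rho+4\delta)LL^*\big)_+ .
\end{equation}

Let $N(\cdot)$ count the eigenvalues greater than $1$. Split a matrix $M\succeq0$ spectrally as $M_1+M_2+M_3$, according to the ranges $[0,\frac12]$, $(\frac12,p^{-1/2}]$ and $(p^{-1/2},\infty)$. By Weyl's inequalities, $N(X^{1/2}MX^{1/2})\le\rank M_3+2\tr(XM_2)$. Hence
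\begin{equation}\label{eq:count}
\E N(X^{1/2}MX^{1/2})\le\rank M_3+\rho\rank M_2\le\E N\big((\rho/2+2\delta)M\big).
\end{equation}

Suppose $H\preceq0$ and $z>0$. By congruence, $H+LXL^*$ has exactly $N(X^{1/2}M_zX^{1/2})$ eigenvalues greater than $z$, where $M_z=L^*(z-H)^{-1}L$. Integrating \eqref{eq:count} over $z$ gives
\begin{equation}\label{eq:neg}
\E\tr(H+LXL^*)_+\le\E\tr\big(H+(\rho/2+2\delta)LL^*\big)_+\qquad(H\preceq0).
\end{equation}

For general $H$, let $P_+$ project onto its positive eigenspaces and put $P_-=I-P_+$. The matrix $Y=LXL^*$ satisfies $Y\preceq2P_+YP_++2P_-YP_-$. Thus
\[
\tr(H+Y)_+\le\tr\big(P_+(H+2Y)P_+\big)+\tr\big(P_-(H+2Y)P_-\big)_+ .
\]
Take expectations. Use $2p\le\E(\rho+4\delta)$ in the first term, and \eqref{eq:neg} with $\sqrt2P_-L$ in the second. With $T=H+(\rho+4\delta)LL^*$, the result is at most
\[
\E\big[\tr(P_+TP_+)_++\tr(P_-TP_-)_+\big]\le\E\tr T_+ .
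\]
This is \eqref{eq:plus}.
\end{proof}

\subsection{Paving by Independent Blocks}

\begin{lemma}\label{lem:paving}
Let $\Pi_b$ be the coordinate projections of a partition of $\Z_m$. Let $W=\sum_bW_b$, where the $W_b=\Pi_bW_b\Pi_b$ are independent, $\|W_b\|\le1$ and $\E W_bW_b^*\preceq pI$. Let $M$ be deterministic, with $\|M\|\le2$ and $\|\Pi_bM\Pi_{b'}\|\le q^{-5/4}$ for all $b,b'$. Then it is very likely that
\[
\|W^*MW\|\le Cp^{1/24},\qquad\|W^\top MW\|\le Cp^{1/24}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound the $L^{2q}$ norms. We may assume $\|M\|\le1$.

\emph{Reduction to selectors.} The block-diagonal part of $W^*MW$ has norm at most $q^{-5/4}$. The remainder is $4\E_{\mathcal I}\Pi_{\mathcal I}W^*MW\Pi_{\mathcal I^c}$, where $\mathcal I$ is a uniformly random set of blocks and $\Pi_{\mathcal I}=\sum_{b\in\mathcal I}\Pi_b$. For fixed $\mathcal I$, the matrix under the expectation is distributed as a submatrix of $W'^*MW$, where $W'$ is an independent copy of $W$. For $W^\top MW$, take $W'$ to be the complex conjugate of an independent copy. With $X=WW^*$ and $X'=W'W'^*$,
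\[
\|W'^*MW\|^{2q}\le\tr\big(X'^{1/2}MXM^*X'^{1/2}\big)^q .
\]
Apply Lemma~\ref{lem:compare} to the blocks of $X$ one at a time. Then do the same for $X'$, using $\tr(YY^*)^q=\tr(Y^*Y)^q$. This replaces $X$ and $X'$ by $\rho I+4R$ and $\rho I+4R'$. Here $\rho=2\sqrt p$, and $R,R'$ are independent copies of $\sum_b\delta_b\Pi_b$ with i.i.d.\ $\operatorname{Bernoulli}(\rho)$ variables $\delta_b$. Now $(\rho I+4R)^{1/2}=\sqrt\rho I+cR$ with $0\le c\le2$, and $m^{1/q}\le2$. So it remains to bound the $L^{2q}$ norm of $\|R'MR\|$ by $C\rho^{1/12}$.

\emph{Extrapolation.} Let the selection probability $\rho$ vary, and put $F(\rho)=\E\tr(R'MRM^*R')^q$. This is a polynomial $\sum_kc_k\rho^k$ of degree at most $2q$, and $0\le F\le m$ on $[0,1]$. By \eqref{eq:ros}, the variable
\[
\|R'M\Pi_b\|^2=\Big\|\sum_{b'}\delta'_{b'}\Pi_bM^*\Pi_{b'}M\Pi_b\Big\|
\]
has $L^q$ norm at most $C(\rho+q^{-3/2})$. The same holds for its maximum over $b$. Applying \eqref{eq:ros} to $\sum_b\delta_bR'M\Pi_bM^*R'$, conditionally on $R'$, bounds the $L^q$ norm of $\|R'MR\|^2$ by $C(q\rho+q^{-1/2})$. With $\rho_0=q^{-3/2}$, we obtain $F\le mC^q\rho_0^{q/3}$ on $[0,\rho_0]$.

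A polynomial of degree $2q$ that is bounded by $L$ on $[0,r]$ is bounded by $7^{2q}L$ on the complex disc of radius $r$, by Bernstein's ellipse estimate. Cauchy's estimate with $r=1$ and $r=\rho_0$ therefore gives
\[
|c_k|\le mC^q\min\{1,\rho_0^{q/3-k}\}.
\]
Use the second bound for $k\le q/6$ and the first for $k>q/6$. Then $F(\rho)\le mC^q\max(\rho_0,\rho)^{q/6}$. Since $\|R'MR\|^{2q}\le\tr(R'MRM^*R')^q$ and $\rho_0=o(1)$, the claim follows.
\end{proof}

\subsection{A Block Model for the Range of $A$}

Let $\mathcal U$ be the set of the $m^2$ time-frequency shifts $(Uf)_k=\chi_\sigma(k)f_{k-\tau}$. For a multiplier $\psi$, write $\psi_U=U\psi U^{-1}$, which is $\psi$ translated by $\tau$. From now on $\Pi_b$ projects onto an arc of \emph{frequencies}. The next lemma applies both to $A$ and to the matrix $A^\delta$ whose kernel has coefficients $\delta_jg_j$, with independent $\operatorname{Bernoulli}(\frac12)$ variables $\delta_j$.

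\begin{lemma}\label{lem:model}
Let $m\ge C_pn$. Let $\psi$ be a trigonometric polynomial of degree $D\le Cq$ with $0\le\psi\le1$. For each $U\in\mathcal U$ there are a deterministic partition of the frequencies into arcs of length at most $Kq$, a deterministic orthogonal projection $Q_U$, and a random operator $W_U=\sum_bW_b$ with $W_b=\Pi_bW_b\Pi_b$, such that:
\begin{enumerate}
\item[(i)] $W_b$ depends only on the coefficients in arc $b$, and $\|W_b\|\le1$, $\rank W_b\le5q$, $\E W_bW_b^*\preceq pI$;
\item[(ii)] if $\|g\|_\infty\le\sqrt q$, then $\nm{(Q_U-W_U)\psi_UAw}\le e^{-4q}\|w\|$ for all $w\in\C^n$;
\item[(iii)] $m^{-2}\sum_U\nm{(I-Q_U)\psi_Uf}^2\le Cp\nm f^2$ for all $f\in\C^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write the proof for $A$; for $A^\delta$ replace $g_j$ by $\delta_jg_j$.

Start with $U=I$. Put $B=\lceil5q/p^2\rceil$, and partition the frequencies into arcs with lengths in $[B,2B]$. On each arc, represented by consecutive integers, expand the exponentials in \eqref{eq:fourier} about the first point. This approximates $\xi_j(w)$ by a polynomial in $j$ of degree less than $5q$, with error at most
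\[
m^{-1/2}\|w\|_1\frac{(4\pi Bn/m)^{5q}}{(5q)!}\le e^{-5q}\|w\|,
\]
provided $C_p$ is large.

Let $\Pi_b^\circ$ be $\Pi_b$ with $D$ frequencies removed at each end, so that $\Pi_b^\circ\psi=\Pi_b^\circ\psi\Pi_b$. Let $P_b$ be the orthogonal projection onto
\[
\Big\{\Pi_b^\circ\psi\sum_{j\in b}g_jR(j)\chi_j:\ R\text{ a polynomial of degree less than }5q\Big\}.
\]
Let $Q_b\preceq\Pi_b^\circ$ be the spectral projection for $[0,p]$ of $\E P_b$, acting on the range of $\Pi_b^\circ$. Set $W_b=Q_bP_b$, $W=\sum_bW_b$ and $Q=\sum_bQ_b$. Property (i) is immediate. Property (ii) holds because
\[
\nm{(Q-W)\psi Aw}^2\le\sum_b\nm{(\Pi_b^\circ-P_b)\psi Aw}^2\le e^{-10q}\|g\|^2\|w\|^2 .
\]
Since $\tr\E P_b\le5q$, we have $\rank(\Pi_b-Q_b)\le2D+5q/p\le CpB$. Hence $\rank(I-Q)\le Cpm$.

For general $U$, the kernel $U^{-1}a$ has the same law as $a$. Its coefficients are those of $a$, shifted and multiplied by fixed phases. Moreover $U^{-1}(a\conv w)=(U^{-1}a)\conv(\bar\chi_\sigma w)$. So $Q_U=UQU^{-1}$ and $W_U=UW(U^{-1}a)U^{-1}$ satisfy (i) and (ii) for the shifted partition.

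Finally, orthogonality of characters gives $\sum_U|\ip{f'}{U^{-1}f}|^2=m\nm{f'}^2\nm f^2$. The left side of (iii) therefore equals $m^{-1}\|(I-Q)\psi\|_F^2\nm f^2$, which is at most $Cp\nm f^2$.
\end{proof}

If $t$ is flat, the forms $\av(tf\bar f')$ and $\av(tff')$ have matrices $(\hat t_{j'-j})$ and $(\hat t_{-j-j'})$ in the Fourier basis. Their norms are at most $2$, and their blocks have norm at most $Kq\cdot q^{-7/3}\le q^{-5/4}$. So Lemma~\ref{lem:paving} applies to both, with $W=W_U$.

\begin{lemma}\label{lem:indep}
Let $\eta>0$, $m\ge C_\eta n$, and let $t$ be deterministic and flat. Put $N(w)=\nm{A^\delta w}+e^{-q}\|w\|$. It is very likely that, for all $w,w'\in\C^n$, the vectors $f=A^\delta w$ and $f'=A^\delta w'$ satisfy
\[
\max\{|\av(tf\bar f')|,|\av(tff')|\}\le\eta N(w)N(w').
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:model} with $\psi=1$. By a union bound, the conclusion of Lemma~\ref{lem:paving} holds for all $W_U$ at once. Given $w$ and $w'$, properties (ii) and (iii) provide one $U$ with $\nm{f-W_Uf}\le C\sqrt pN(w)$ and $\nm{f'-W_Uf'}\le C\sqrt pN(w')$. Both forms are then at most $C(p^{1/24}+\sqrt p)N(w)N(w')$. Choose $p$ small.
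\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Use Lemma~\ref{lem:model} with $\psi=1$, and fix $U$. Write $W_bW_b^*=\sum_{i\le5q}\phi_{b,i}\phi_{b,i}^*$, with vectors of Euclidean norm at most $1$ whose frequencies lie in arc $b$. Then $\|\phi_{b,i}\|_\infty\le\sqrt{Kq/m}$. For fixed $i$ these vectors are independent and orthogonal, so $\|\sum_b\phi_{b,i}\phi_{b,i}^*\|\le1$. Apply symmetrization, the Kahane--Khintchine inequality and \eqref{eq:rv}, and sum over $i$. The $L^q$ norm of
\[
\max_{|E|\le m/\Lambda}\big\|\one_E(W_UW_U^*-\E W_UW_U^*)\one_E\big\|
\]
is at most $Kq\cdot\sqrt q\cdot\sqrt{q/\Lambda}\,\log^2m=o(1)$. So it is very likely that $\|\one_EW_U\|^2\le2p$ for all such $E$ and all $U$. By (ii), (iii) and \eqref{eq:crude}, each $h\in V$ satisfies $\nm{h-W_Uh}\le C\sqrt p\nm h$ for some $U$. Hence $\Gamma(\one_E)\le Cp$.
\end{proof}

\section{Concentration via Decoupling}

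\subsection{Multipliers That Depend on $Ax$}

Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives. For a function $\varphi$ on $\C$, write $\E\varphi$ for its mean under $\mathcal{CN}(0,1)$.

\begin{lemma}\label{lem:dec}
Let $\varphi$ be a Schwartz function on $\C$, let $\eta>0$, and let $\xi=\xi(x)$ be spread. If $m\ge C_{\varphi,\eta}n$, the following is very likely. For all $h,h'\in V$ with $\nm h=\nm{h'}=1$, putting $\alpha=\ip uh$ and $\alpha'=\ip u{h'}$,
\begin{equation}\label{eq:stein}
\Big|\av\Big[(\varphi(u)-\E\varphi)h\bar h'-\alpha\,\bar\partial\varphi(u)\,\bar h'-\bar\alpha'\,\partial\varphi(u)\,h+\alpha\bar\alpha'\,\partial\bar\partial\varphi(u)\Big]\Big|\le\eta .
\end{equation}
If $\alpha=\alpha'=0$, then also $|\av[(\varphi(u)-\E\varphi)hh']|\le\eta$.
\end{lemma}

\begin{proof}
Both expressions are linear in $\varphi$. For a character $\varphi(\zeta)=e^{\im\Re(\bar\beta\zeta)}$ they are at most $C(1+|\beta|)^2$ when $\nm u\le2$. By Fourier inversion and the averaging principle, with $\beta$ as auxiliary randomness, it suffices to treat a character, uniformly for $\beta$ in a bounded set. For a character, $\E\varphi=e^{-|\beta|^2/4}$, $\bar\partial\varphi=\frac{\im\beta}2\varphi$ and $\partial\varphi=\frac{\im\bar\beta}2\varphi$.

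Write $u^j=\hat u_j\chi_j$ and $h^j=\hat h_j\chi_j$. For the first claim put $F^j=\overline{h'^j}$, and for the second put $F^j=h'^j$. Let $F=\sum_jF^j$ and $S=\sum_jh^jF^j$.

\emph{Decoupling.} Let $\delta_j$ be independent $\operatorname{Bernoulli}(\frac12)$ variables, and let $\tilde g$ be an independent copy of $g$. Define
\[
\tilde u=\sum_j\big(\delta_j\tilde g_j+(1-\delta_j)g_j\big)\xi_j\chi_j,\quad Z=e^{2\im\Re(\bar\beta\tilde u)},\quad h^\delta=\sum_j\delta_jh^j,\quad F^\delta=\sum_j\delta_jF^j .
\]
The vector $\tilde u$ has the law of $u$ and is independent of $(\delta_jg_j)_j$. By Lemma~\ref{lem:conc}(a), $Z-e^{-|\beta|^2}$ is very likely flat. If $h=Aw$, then $h^\delta=A^\delta w$, and $N(w)\le2$ by \eqref{eq:crude}. Let $\E'$ denote expectation over $\delta$ and $\tilde g$. Lemma~\ref{lem:indep} and the averaging principle show that, for any fixed $\eta'>0$ and $m\ge C_{\eta'}n$, very likely
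\begin{equation}\label{eq:decoupled}
\big|4\av\E'\big[(Z-e^{-|\beta|^2})h^\delta F^\delta\big]\big|\le\eta'\qquad\text{for all }h,h' .
\end{equation}

\emph{Evaluating the expectation.} Put $\vartheta_j=\Re(\bar\beta u^j)$. By independence over $j$, entrywise,
\begin{align*}
\E'Z&=\prod_j\frac{e^{-|\beta\xi_j|^2}+e^{2\im\vartheta_j}}2,\qquad 4\E'[h^\delta F^\delta]=hF+S,\\
\E'[Zh^\delta F^\delta]&=\E'Z\cdot\Big[\Big(\sum_j\varpi_jh^j\Big)\Big(\sum_j\varpi_jF^j\Big)+\sum_j\varpi_j(1-\varpi_j)h^jF^j\Big],
\end{align*}
where $\varpi_j=e^{-|\beta\xi_j|^2}/(e^{-|\beta\xi_j|^2}+e^{2\im\vartheta_j})$. Let $r_j=|\xi_j|(1+|g_j|)$. Very likely $\max_jr_j=o(1)$ and $\sum_jr_j^2\le K$. Taylor expansion gives
\[
2\varpi_j=1-\im\vartheta_j+O(r_j^2),\qquad
\log\frac{e^{-|\beta\xi_j|^2}+e^{2\im\vartheta_j}}2=\im\vartheta_j-\frac{|\beta\xi_j|^2+\vartheta_j^2}2+O(r_j^3).
\]
By Lemma~\ref{lem:conc}(c), $\sum_j\vartheta_j^2=|\beta|^2/2+o(1)$ uniformly on $\Z_m$. Hence $\E'Z=c_\beta\varphi(u)+o(1)$ uniformly, where $c_\beta=e^{-3|\beta|^2/4}$. Note that $e^{-|\beta|^2}=c_\beta\E\varphi$.

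Next,
\[
\sum_j\vartheta_jh^j=\frac\beta2\alpha+\frac{\bar\beta}2\sum_j\hat u_j\hat h_j\chi_{2j}.
\]
The last sum has norm at most $\sqrt2\max_j|\hat u_j|=o(1)$, since each frequency occurs at most twice. Also $\sum_jr_j^2|\hat h_j|=o(1)$ by Cauchy--Schwarz. So, up to $o(1)$ in $\nm\cdot$,
\[
2\sum_j\varpi_jh^j=h-\tfrac{\im\beta}2\alpha,\qquad 2\sum_j\varpi_jF^j=F-\tfrac{\im\bar\beta}2\bar\alpha' ,
\]
where $\alpha'=0$ in the second claim. Since $\sum_j|h^jF^j|\le1$, we have $4\sum_j\varpi_j(1-\varpi_j)h^jF^j=S+o(1)$ uniformly. The quantity inside the modulus in \eqref{eq:decoupled} is therefore
\[
c_\beta\av\Big[\varphi(u)\big(h-\tfrac{\im\beta}2\alpha\big)\big(F-\tfrac{\im\bar\beta}2\bar\alpha'\big)-(\E\varphi)hF\Big]+c_\beta\av\big[(\varphi(u)-\E\varphi)S\big]+o(1).
\]
The Fourier coefficients of $S$ have $\ell_1$ norm at most $1$, and $\varphi(u)-\E\varphi$ is flat. So the second average is $o(1)$. The first average is the one to be bounded. Choose $\eta'$ small in terms of $\eta$ and $c_\beta$.
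\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
It suffices to prove the bounds with $C\eta$ in place of $\eta$. Recall that $\nm u=1+o(1)$.

For (a), take $\varphi(\zeta)=e^{-|\zeta|^2}$, so that $\E\varphi=\frac12$ and $\partial\varphi=-\bar\zeta\varphi$. Let $h\perp u$ be a unit vector of $V$. With $h'=h$, \eqref{eq:stein} gives $|\av(\varphi(u)|h|^2)-\frac12|\le\eta$. With $h'=u/\nm u$, it gives
\[
\big(\nm u^{-1}+\nm u\big)\,|\av(\varphi(u)h\bar u)|\le\eta .
\]
Lemma~\ref{lem:conc}(a) gives $\av(\varphi(u)|u|^2)=\frac14+o(1)$. Decomposing a general $h$ along $u$ and $u^\perp$ proves (a).

For (b) and (c), choose $\kappa\le\sqrt\eta$ and a smooth radial $\varphi_0:\C\to[0,1]$, with compact support in $\{|\zeta|\ge\kappa\}$, such that $\E\varphi_0\ge1-\eta$. For a unit vector $h\perp u$ in $V$, \eqref{eq:stein} gives
\[
\av\big((1-\varphi_0(u))|h|^2\big)\le2\eta .
\]
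Together with $\av(\one_{y<\kappa}|u|^2)\le\eta$, this proves (b). The Schwartz function $\varphi_0(\zeta)\ph(\bar\zeta)^2$ has mean zero. The second claim of Lemma~\ref{lem:dec} and the last display give $|\av(\ph(\bar u)^2h^2)|\le3\eta$, which is (c).
\end{proof}

\subsection{The Localized Estimate}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
On the continuous circle $\mathbb R/m\Z$, convolve the indicator of the $m/20$-neighborhood of $J$ with the probability density proportional to $\cos^{2D}(\pi k/m)$. For $D=Cq$ with $C$ large, this density has mass at most $e^{-5q}$ outside $|k|\le m/40$. We obtain a trigonometric polynomial $0\le\psi\le1$ of degree $D$. For all shifts $U$ with $|\tau|\le m/40$,
\[
\psi_U\ge\tfrac12\ \text{ on }J,\qquad\psi_U\le e^{-5q}\ \text{ outside }J^+ .
\]
Apply Lemma~\ref{lem:model} to $\psi$, with $p=\eta^{24}$.

Let $h=Aw$ and $N=\nm{\one_{J^+}h}+e^{-q}\|w\|$. The shifts above make up at least $1/40$ of $\mathcal U$. By (iii) applied to $\one_{J^+}h$, together with (ii) and \eqref{eq:crude}, one of them satisfies
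\[
\nm{\psi_Uh}\le N,\qquad\nm{\psi_Uh-W_U\psi_Uh}\le C\sqrt p\,N .
\]
Since $|h|\le2|\psi_Uh|$ on $J$, it suffices to show, for each $U$, that very likely
\begin{equation}\label{eq:goal}
\|\one_{|G|>1}W_U\|^2\le C\eta .
\end{equation}

Fix $U$ and its partition. By Lemma~\ref{lem:conc}(c), we may assume $\sum_b|\Pi_bG|^2\le2\eta$ everywhere. Let $\mathcal I$ be a uniformly random set of arcs, and put $\varphi(\zeta)=\min(1,16|\zeta|^2)$. At each index, $\Pi_{\mathcal I^c}G$ has mean $G/2$ and variance at most $\eta/2$ over $\mathcal I$. Where $|G|>1$, Chebyshev's inequality shows that $\varphi(\Pi_{\mathcal I^c}G)=1$ with probability at least $1-8\eta\ge\frac34$. For any vector $f$, symmetry between $\mathcal I$ and $\mathcal I^c$ gives $|\Pi_{\mathcal I}f|\ge|f|/2$ with probability at least $\frac12$ at each index. Both events occur with probability at least $\frac14$, so entrywise
\[
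\one_{|G|>1}|f|^2\le16\,\E_{\mathcal I}\big[\varphi(\Pi_{\mathcal I^c}G)\,|\Pi_{\mathcal I}f|^2\big].
\]
Taking $f$ in the range of $W_U$ yields
\[
\|\one_{|G|>1}W_U\|^2\le16\,\E_{\mathcal I}\big\|(\Pi_{\mathcal I}W_U)^*\,\varphi(\Pi_{\mathcal I^c}G)\,\Pi_{\mathcal I}W_U\big\| .
\]
For fixed $\mathcal I$, the multiplier $\varphi(\Pi_{\mathcal I^c}G)$ is independent of $\Pi_{\mathcal I}W_U$. Its expectation is a constant at most $16\eta$, and its centered version is very likely flat, by Lemma~\ref{lem:conc}(a). By Lemma~\ref{lem:paving}, the norm on the right is very likely at most $16\eta+Cp^{1/24}\le C\eta$. That norm is always at most $1$, so the averaging principle gives \eqref{eq:goal}.
\end{proof}

\end{document}
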